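\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asmn}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Egram}{\mathcal{E}_{\mathrm{gram}}}
\newcommand{\Emiss}{\mathcal{E}_{\mathrm{miss}}}
\newcommand{\Escreen}{\mathcal{E}_{\mathrm{screen}}}
\newcommand{\psub}{p_{\mathrm{subproblem}}}
\newcommand{\pbb}{p_{\mathrm{backbone}}}

\title{A Short Proof of the Backbone Method's Guarantee\\ for Ultra-High Dimensional Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a short proof of the theorem of Bertsimas and Digalakis that, with high probability, the backbone method for sparse regression retains every relevant feature. The original proof combines a sure screening theorem with a recovery theorem for the boolean relaxation. We replace both by one deterministic observation: if the features and the noise are nearly orthogonal, then the gradient of the relaxation ranks all relevant features above all irrelevant ones at every feasible point. At the origin, this shows that screening succeeds; at a minimizer, that a subproblem succeeds. The only result we quote is the chi-squared tail bound, and we obtain explicit finite-sample error probabilities.
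\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{ultra-high dimensional} regression, the number of features $p$ may be almost exponential in the number of samples $n$. Learning is still possible if the model is \emph{sparse}, so that only $k\ll p$ features affect the response, but exact subset selection is out of computational reach at this scale.

The \emph{backbone method} of \cite{bd} first shrinks the problem. It screens the features by their correlation with the response, fits sparse models to random subsets of the survivors, and collects the selected features in a \emph{backbone set}, which is then handed to an exact solver. Theorem~1 of that paper states that, for a Gaussian design and a simplified version of the method, the backbone set contains all relevant features with probability tending to one.

In this paper, we prove that theorem from first principles in about a page. The starting point is that the squared screening scores are, up to a common factor, the partial derivatives at the origin of the function that the subproblems minimize. A single estimate on the gradient of this function therefore handles both steps.

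\subsection{Advances in Support Recovery}

In this section, we review the results on which the original proof rests and the ideas that we borrow.

\paragraph{Screening.}
\cite{fanlv} introduced sure independence screening and proved that it retains the relevant features for a broad class of random designs. Direct analyses of marginal correlations are given by \cite{frg} for Gaussian designs, and by \cite{gjw} and \cite{ab} under incoherence-type conditions. The screening part of our argument is a simple instance of these analyses.

\paragraph{The Boolean Relaxation.}
\cite{pwe} showed that the boolean relaxation is exact when the correlations of the features with the ridge residual on a candidate support separate that support from its complement. They checked this certificate for Gaussian designs; see also \cite{dong}. The recovery theorem for the regularization weight $\gamma=1/n$ that \cite{bd} use is from \cite{bvp}, where the gradient formula that we need also appears.

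\paragraph{Coherence.}
Entrywise control of the Gram matrix is a classical tool in sparse recovery \citep{det}. The computation in our Lemma~\ref{lem:sep} is modeled on the sup-norm analysis of the lasso by \cite{lounici}. For Gaussian designs, arguments of this kind use on the order of $k^2\log p$ samples; \cite{cltz} study when the quadratic dependence on $k$ is necessary.

\paragraph{The Original Proof.}
The only earlier proof of the backbone guarantee that we know is that of \cite{bd}. It verifies the five conditions of the theorem of \cite{fanlv}, one of which is that the response has bounded variance. It then applies the theorem of \cite{bvp} to each subproblem, counting unsampled relevant features as noise. Finally, it combines the subproblems by a binomial calculation that treats their failures as independent, although they share the data. Sample splitting is suggested to remove the bias caused by screening.

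\subsection{Outline \& Contributions}

We make two contributions.
\begin{itemize}
\item[-] We observe that, under a coherence condition, the separation in the certificate of \cite{pwe} holds on the \emph{whole} feasible region. This proves the backbone guarantee without either of the two quoted theorems, without sample splitting, and without independence between the failures of subproblems.
\item[-] As a supplement, which the main proof does not use, we show that $O(k\log p)$ samples suffice at a fixed noise level when each subproblem is given its true sparsity, as in the original analysis.
\end{itemize}
Section~\ref{sec:model} states the model and the results, Section~\ref{sec:proof} contains the main proof, and Section~\ref{sec:concl} concludes. The supplement is proved in Appendix~\ref{sec:app}.

\section{The Backbone Method for Sparse Regression}\label{sec:model}

In this section, we recall the setting of \citet[Section~3.3 and Appendix~A]{bd} and state the guarantees.

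\subsection{Model \& Algorithm}

\paragraph{Model and Assumptions.} We write the noise as an extra column $\bm X_0$.

\begin{asmn}\label{asmn}
Let $p>n\geq k\geq1$ be integers and let $\sigma\geq 0$.
\begin{itemize}
\item[-] The vectors $\bm X_0,\bm X_1,\dots,\bm X_p$ are independent $\mathcal N(0,\bm I_n)$; the last $p$ are the features.
\item[-] The vector $\bm b\in\{-1,0,1\}^p$ is deterministic. Its support $\cS$, the set of relevant features, has size $k$.
\item[-] The response is $\bm y=\sum_{j=1}^p b_j\bm X_j+\sigma\bm X_0$.
\end{itemize}
\end{asmn}

\paragraph{Notation.} Let $[p]=\{1,\dots,p\}$, let $\bm 1_{\cT}$ be the indicator vector of $\cT\subseteq[p]$, and let $\bm e_j=\bm 1_{\{j\}}$. For $\bm z\in[0,1]^p$, put
\[
\bm K(\bm z)=\bm I_n+\gamma\sum_{j=1}^p z_j\bm X_j\bm X_j^\top,
\qquad
c(\bm z)=\tfrac12\,\bm y^\top\bm K(\bm z)^{-1}\bm y .
\]
For binary $\bm z$, this is the optimal cost of ridge regression, with penalty $\frac1{2\gamma}\|\cdot\|_2^2$, on the features that $\bm z$ selects. The \emph{boolean relaxation} on a feature set $\cP$ with sparsity budget $r$ is
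\begin{equation}\label{eq:relax}
\min_{\bm z\in[0,1]^p}\ c(\bm z)
\quad\text{s.t.}\quad \sum_j z_j\leq r,\qquad z_j=0\ \ \forall j\notin\cP .
\end{equation}

\paragraph{Simplified Algorithm.} The theorem concerns the following procedure, with parameters $\alpha,\beta\in(0,1]$ and $M\geq1$.
\begin{enumerate}
\item Keep the $d=\lceil\alpha p\rceil$ features with the largest values of $|\bm X_j^\top\bm y|$.
\item From these, draw independent, uniformly random subsets $\cP_1,\dots,\cP_M$ of size $\lceil\beta\alpha p\rceil$.
\item For each $m$, solve \eqref{eq:relax} on $\cP_m$ with budget $k_m$, and round a minimizer to a set $\cS_m$.
\item Return $\cB=\bigcup_m\cS_m$.
\end{enumerate}
Let $\cT_m=\cS\cap\cP_m$. The two failure probabilities of interest are
\[
\psub=\max_m\PP(\cT_m\not\subseteq\cS_m),\qquad \pbb=\PP(\cS\not\subseteq\cB).
\]

The original description leaves the budget and the rounding in Step~3 unspecified. We allow any budgets with $|\cT_m|\leq k_m\leq k$, even data-dependent ones. This includes the implementable choice $k_m=k$ and the choice $k_m=|\cT_m|$ that is implicit in the original proof; a model with fewer than $|\cT_m|$ features cannot contain $\cT_m$. We allow any rounding that keeps the coordinates equal to one, such as taking the support, taking the $k_m$ largest coordinates, or randomized rounding.

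\subsection{Theoretical Guarantees}

\paragraph{Main Result.} The following is Theorem~1 of \cite{bd}, with explicit bounds added. Let
\[
\delta=2(p+1)^2\exp\left(-\frac{n}{648(k+\sigma)^2}\right).
\]

\begin{theo}\label{theo:main}
Let Assumption~\ref{asmn} hold, with $\log p=O(n^\xi)$ for some $0<\xi<1$. Let $\gamma=1/n$ and $\alpha,\beta\in(0,1]$, with $\alpha=\Theta(n^{1-\phi}/p)$ for some $\phi<1$. Given sufficiently many samples, the following hold as $p\to\infty$.
\begin{itemize}
\item[(a)] $\psub\leq\delta\to0$.
\item[(b)] If, for some constant $C>0$,
\begin{equation}\label{eq:M}
M\geq C\,\frac{\log(\alpha pk)}{\log\frac{1}{1-\beta+\beta\psub}},
\end{equation}
then $\displaystyle \pbb\leq\delta+\frac{k}{(\alpha pk)^{C}}+\frac{k}{\alpha p}\to0$.
\end{itemize}
\end{theo}

The inequalities are not asymptotic: the first holds for all $n,p,k,\sigma,\alpha,\beta$, and the second whenever \eqref{eq:M} holds and $\alpha p\geq k$. For the limits, it is enough that
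\begin{equation}\label{eq:samples}
n^\eta\geq k+\sigma\quad\text{for a constant}\quad 0<\eta<\min\left\{\tfrac{1-\xi}{2},\ (1-\phi)\min(C,1)\right\},
\end{equation}
where only the first term of the minimum matters for (a). The original proof requires bounded response variance, $k+\sigma^2=O(1)$. In that regime, \eqref{eq:samples} holds automatically for large $p$, and for $C\geq1$ we recover the original rate $O(1/(\alpha p))$.

\paragraph{Dependence on the Sparsity.} When $k$ grows, $\delta$ is small once $n$ is a large multiple of $(k+\sigma)^2\log p$. For the budgets of the original proof, the dependence on $k$ can be made linear.

\begin{theo}\label{theo:linear}
Let Assumption~\ref{asmn} hold, let $\gamma=1/n$, and put $\epsilon=6\exp\big(-\frac{n}{100(k+\sigma^2)}\big)$.
\begin{itemize}
\item[(a)] For a fixed $\cP\subseteq[p]$ and $r=|\cS\cap\cP|$, the vector $\bm 1_{\cS\cap\cP}$ is the unique minimizer of \eqref{eq:relax} with probability at least $1-|\cP|\epsilon$.
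\item[(b)] If $\alpha p\geq k$ and $k_m=|\cT_m|$ for all $m$, then both inequalities of Theorem~\ref{theo:main} hold with $(k+1)p\epsilon$ in place of $\delta$. This quantity is at most $6/p$ when $n\geq300(k+\sigma^2)\log p$.
\end{itemize}
\end{theo}

\section{Proof of Theorem~\ref{theo:main}}\label{sec:proof}

In this section, we give the complete proof. We use the chi-squared tail bound \citep[Example~2.11]{wainwright}: if $\bm g\sim\mathcal N(0,\bm I_n)$ and $0<t\leq1$, then
\begin{equation}\label{eq:chi}
\PP\left(\left|\tfrac1n\|\bm g\|_2^2-1\right|>t\right)\leq2e^{-nt^2/8}.
\end{equation}

\paragraph{Definition of Events \& High-Level Approach.}
For $0\leq i,j\leq p$, let $G_{ij}=\frac1n\bm X_i^\top\bm X_j$ if $i\neq j$, and $G_{ii}=\frac1n\|\bm X_i\|_2^2-1$. Put $\mu=\frac1{9(k+\sigma)}$. There are two bad events:
\begin{itemize}
\item[-] $\Egram$: some $|G_{ij}|$ exceeds $\mu$.
\item[-] $\Emiss$: some relevant feature survives Step~1 but lies in no $\cP_m$.
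\end{itemize}
We show that the algorithm succeeds whenever neither occurs, and then bound their probabilities.

\paragraph{Analysis of the Gradient.}
Let $\bm a=\bm K(\bm z)^{-1}\bm y$ and $u_j=u_j(\bm z)=\frac1n\bm X_j^\top\bm a$ for $j\in[p]$. Since $\gamma=1/n$, differentiating the matrix inverse gives
\begin{equation}\label{eq:grad}
\frac{\partial c}{\partial z_j}(\bm z)=-\frac\gamma2(\bm X_j^\top\bm a)^2=-\frac n2\,u_j^2 .
\end{equation}

\begin{lem}\label{lem:sep}
Outside $\Egram$, every $\bm z\in[0,1]^p$ with $\sum_jz_j\leq k$ satisfies $|u_j(\bm z)|\geq\frac38$ for $j\in\cS$ and $|u_j(\bm z)|\leq\frac14$ for $j\notin\cS$.
\end{lem}

\begin{proof}
The equation $\bm K(\bm z)\bm a=\bm y$ reads $\bm a=\sigma\bm X_0+\sum_{i=1}^p(b_i-z_iu_i)\bm X_i$. Taking the inner product with $\bm X_j/n$, we get
\[
(1+z_j)u_j-b_j=\sigma G_{j0}+\sum_{i=1}^pG_{ji}(b_i-z_iu_i).
\]
Let $\Delta=\max_j|(1+z_j)u_j-b_j|$. Then $|u_i|\leq1+\Delta$ for all $i$, and so
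\[
\Delta\leq\mu\big(\sigma+k+k(1+\Delta)\big)\leq\frac{2+\Delta}{9}.
\]
Hence $\Delta\leq\frac14$. The claim follows because $1\leq1+z_j\leq2$.
\end{proof}

\paragraph{Analysis of Screening and the Subproblems.}
Suppose that $\Egram$ does not occur. The screening scores are $|\bm X_j^\top\bm y|=n|u_j(\bm 0)|$, so by Lemma~\ref{lem:sep}, Step~1 keeps all of $\cS$ provided that $\alpha p\geq k$.

Next, let $\bm z$ be any minimizer of any subproblem $m$, and suppose that $z_j<1$ for some $j\in\cT_m$. If $z_l>0$ for some $l\notin\cS$, then $\bm e_j-\bm e_l$ is a feasible direction at $\bm z$. Otherwise $\bm z$ is supported on $\cT_m$, so $\sum_iz_i<|\cT_m|\leq k_m$ and $\bm e_j$ is a feasible direction. By \eqref{eq:grad}, the derivatives of $c$ in these directions are $-\frac n2(u_j^2-u_l^2)$ and $-\frac n2u_j^2$. Both are negative by Lemma~\ref{lem:sep}, contradicting minimality. Thus $z_j=1$ on $\cT_m$, and $\cT_m\subseteq\cS_m$. We conclude that
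\begin{equation}\label{eq:reduce}
\psub\leq\PP(\Egram)
\qquad\text{and, if }\alpha p\geq k,\qquad
\pbb\leq\PP(\Egram)+\PP(\Emiss).
\end{equation}

\paragraph{Analysis of Event $\Egram$.}
Each of the $(p+1)^2$ vectors $\bm X_i$ and $(\bm X_i\pm\bm X_j)/\sqrt2$, $i<j$, is standard Gaussian, and
\[
\bm X_i^\top\bm X_j=\frac12\left\|\frac{\bm X_i+\bm X_j}{\sqrt2}\right\|_2^2-\frac12\left\|\frac{\bm X_i-\bm X_j}{\sqrt2}\right\|_2^2 .
\]
If all their squared norms are within $n\mu$ of $n$, then all $|G_{ij}|\leq\mu$. By \eqref{eq:chi} and a union bound, $\PP(\Egram)\leq2(p+1)^2e^{-n\mu^2/8}=\delta$.

\paragraph{Analysis of Event $\Emiss$.}
Given the data, a surviving feature enters each $\cP_m$ independently, with probability $\rho=\lceil\beta\alpha p\rceil/d\geq\beta(1-\frac1d)$. By a union bound and the convexity of $x\mapsto x^M$,
\begin{equation}\label{eq:miss}
\PP(\Emiss)\leq k(1-\rho)^M\leq k\left[\left(1-\tfrac1d\right)(1-\beta)+\tfrac1d\right]^M\leq k(1-\beta)^M+\frac{k}{\alpha p}.
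\end{equation}
(The last term only accounts for the ceilings. It can be dropped if $\alpha p$ is an integer, since then $\rho\geq\beta$.)

\paragraph{Final Result.}
Condition \eqref{eq:M} gives $(1-\beta)^M\leq(1-\beta+\beta\psub)^M\leq(\alpha pk)^{-C}$, so \eqref{eq:reduce} yields both inequalities of the theorem. As $p\to\infty$, the assumption $\log p=O(n^\xi)$ forces $n\to\infty$. Under \eqref{eq:samples}, we have $\delta\leq\exp\big(O(n^\xi)-n^{1-2\eta}/648\big)\to0$. Since $\alpha p=\Theta(n^{1-\phi})$, we also have $k(\alpha p)^{-\min(C,1)}\to0$; in particular, $\alpha p\geq k$ eventually. Both limits follow. \qed

\begin{rem}
The argument bounds by $\delta$ the probability that even one subproblem fails, however many there are and however their feature sets are chosen. It also covers rounding to the $k_m$ features of $\cP_m$ with the largest $|u_j|$, the rule used by \cite{bpvp}: by Lemma~\ref{lem:sep}, this rule retains $\cT_m$ at any feasible $\bm z$, optimal or not.
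\end{rem}

\section{Concluding Remarks}\label{sec:concl}

In this paper, we derived the guarantee for the backbone method from one inequality on the gradient of the boolean relaxation. When the features and the noise are nearly orthogonal, the method can lose a relevant feature only by never sampling it. Gaussianity enters only through the bound on $\PP(\Egram)$, so the proof applies to any design and noise for which that probability is small. We have not determined whether the linear dependence on $k$ in Theorem~\ref{theo:linear} extends to all the budgets allowed in Theorem~\ref{theo:main}.

\appendix

\section{Proof of Theorem~\ref{theo:linear}}\label{sec:app}

In this section, we replace Lemma~\ref{lem:sep} by an estimate at a single point. We use a leave-one-out identity that is standard in random matrix theory (see, e.g., \citealp{tsehanly}), followed by the certificate argument of \cite{pwe}. Put $v=k+\sigma^2\geq1$. We may assume that $n\geq4k$, since otherwise $\epsilon>1$.

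\paragraph{Analysis of the Gradient.} The counterpart of Lemma~\ref{lem:sep} is the following.

\begin{lem}\label{lem:loo}
Fix $\cT\subseteq\cS$ and $j\in[p]$. With probability at least $1-\epsilon$,
\begin{equation}\label{eq:sep}
|u_j(\bm 1_\cT)|>\tfrac15\ \text{ if } j\in\cS,\qquad |u_j(\bm 1_\cT)|<\tfrac15\ \text{ if } j\notin\cS .
\end{equation}
\end{lem}

\begin{proof}
Let $\bm z=\bm 1_\cT$, $\bm A=\bm K(\bm 1_{\cT\setminus\{j\}})^{-1}$, and $\tilde{\bm y}=\bm y-b_j\bm X_j$. The pair $(\bm A,\tilde{\bm y})$ is independent of $\bm X_j$, and $0\prec\bm A\preceq\bm I_n$. Multiplying $\bm A^{-1}\bm a+z_ju_j\bm X_j=\bm y$ by $\frac1n\bm X_j^\top\bm A$ gives
\[
u_j=\frac{b_jq+h}{1+z_jq},\qquad\text{where}\quad q=\tfrac1n\bm X_j^\top\bm A\bm X_j,\quad h=\tfrac1n\bm X_j^\top\bm A\tilde{\bm y}.
\]
Given $(\bm A,\tilde{\bm y})$, the variable $h$ is centered Gaussian with variance at most $\|\tilde{\bm y}\|_2^2/n^2$. The entries of $\tilde{\bm y}$ are iid centered Gaussians of variance at most $v$, so by \eqref{eq:chi}, $\|\tilde{\bm y}\|_2^2\leq2nv$ except with probability $2e^{-n/8}$. The Gaussian tail bound then gives
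\[
\PP(|h|\geq\tfrac15)\leq2e^{-n/8}+2e^{-n/(100v)}.
\]
The matrix $\bm A$ is the identity on a subspace of dimension $n-k$, so $nq$ stochastically dominates a $\chi^2_{n-k}$ variable. As $\frac n2\leq\frac23(n-k)$, inequality \eqref{eq:chi} with $t=\frac13$ gives
\[
\PP(q<\tfrac12)\leq2e^{-(n-k)/72}\leq2e^{-n/96}.
\]
Hence $|h|<\frac15$ and $q\geq\frac12$ with probability at least $1-\epsilon$. In that case, $|u_j|=|h|<\frac15$ if $j\notin\cS$, and $|u_j|>(q-\frac15)/(1+q)\geq\frac15$ if $j\in\cS$.
\end{proof}

\paragraph{Analysis of a Fixed Subproblem.}
Let $\cT=\cS\cap\cP$ and $\bm z=\bm 1_\cT$, and suppose that \eqref{eq:sep} holds for all $j\in\cP$. The function $c(\cdot)=\max_{\bm x}\{\bm x^\top\bm y-\frac12\bm x^\top\bm K(\cdot)\bm x\}$ is a maximum of affine functions, hence convex. By \eqref{eq:grad}, every feasible $\bm z'\neq\bm z$ satisfies
\[
c(\bm z')-c(\bm z)\geq\frac n2\sum_{j\in\cP}u_j(\bm z)^2(z_j-z_j')>\frac n{50}\sum_{j\in\cP}(z_j-z_j')\geq0,
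\]
because $z_j-z_j'$ is nonnegative on $\cT$ and nonpositive elsewhere, and $\sum_jz_j'\leq|\cT|$. A union bound over $j\in\cP$ proves (a).

\paragraph{Final Result.}
Call $\cT\subseteq\cS$ \emph{bad} if \eqref{eq:sep} fails for some $j\in[p]$. A fixed $\cT$ is bad with probability at most $p\epsilon$, and subproblem $m$ can fail only if $\cT_m$ is bad. Let $\Escreen$ be the event that Step~1 discards a relevant feature. It implies that $\emptyset$ is bad, so $\PP(\Escreen)\leq p\epsilon$.

For all data outside $\Escreen$, the conditional law of $(\cT_1,\dots,\cT_M)$ is the same, since the $\cP_m$ are uniform subsets of a $d$-element set containing $\cS$. Thus a set $\cT^*\subseteq\cS$ determined by $(\cT_1,\dots,\cT_M)$ has a fixed conditional law $\pi$, and
\[
\PP(\Escreen^c\cap\{\cT^*\text{ is bad}\})\leq\sum_{\cT\subseteq\cS}\pi(\cT)\,\PP(\cT\text{ is bad})\leq p\epsilon .
\]
Taking $\cT^*=\cT_m$ gives $\psub\leq2p\epsilon\leq(k+1)p\epsilon$. Now, for each $j\in\cS$, take $\cT^*$ to be the first $\cT_m$ that contains $j$, or $\emptyset$ if there is none. If none of these $k$ sets is bad and neither $\Escreen$ nor $\Emiss$ occurs, then $\cS\subseteq\cB$. Therefore
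\[
\pbb\leq(k+1)p\epsilon+\PP(\Emiss),
\]
and we bound $\PP(\Emiss)$ by \eqref{eq:miss} and \eqref{eq:M} as before. The last claim of (b) follows from $k+1\leq p$. \qed

\end{document}
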